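# Optimal approximation of minimal partitions on general weighted graphs with polylogarithmically many cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of fitting a piecewise constant function on a weighted graph under a penalty on its total boundary size. The α-expansion algorithm approximates this problem within a factor 2, but needs one graph cut per candidate value in each pass. The ℓ₀-cut pursuit algorithm avoids this enumeration, but comes with no approximation guarantee. We show that the guarantee does not require the enumeration. For convex, or merely unimodal, fidelity terms on $K$ ordered values, a deterministic algorithm attains the ratio $2+\varepsilon$ with $O(\log K\,(\varepsilon^{-2}+\log\log K))$ graph cuts. For least squares in any fixed dimension, a number of cuts polylogarithmic in the precision suffices, and the factor $2+\varepsilon$ affects only the boundary term. Both algorithms run in almost-linear time on every graph. We also prove that any ratio below 2 is Unique Games-hard, even for scalar least squares.

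**Key words.** minimal partition, Potts model, working set, graph cuts, approximation algorithms

**AMS subject classifications.** 90C27, 68W25, 68Q17, 68U10

## 1. Introduction.

Piecewise constant approximations are used to denoise images, to segment spatial data and to estimate signals on networks. They are usually obtained by penalizing either the total variation or, following Mumford and Shah [20], the size of the set of discontinuities. For a separable convex fidelity on $K$ values, the first problem is solved exactly at the cost of $O(\log K)$ graph cuts [5, 13]. The second is NP-hard. Its reference algorithm, α-expansion [3], is accurate within a factor 2 and uses $K$ cuts per pass.

Landrieu and Obozinski [16] introduced ℓ₀-cut pursuit, which needs no quantization of the values. It splits and merges regions, and one cut serves many values at once. They prove convergence to a local minimum and leave approximation guarantees open. Their experiments raise a more basic question: can a small number of cuts achieve the worst-case accuracy of α-expansion?

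We answer this question positively, and show that this accuracy is the best possible. Our algorithms attach a working set of nodes to each group of values and shrink it as the group is subdivided. Unlike the regions of cut pursuit, these sets overlap, and the main task is to bound their total size.

### 1.1. Notations.

Let $G=(V,E,w)$ be an undirected graph with $n$ nodes, $m$ edges and positive weights. For $p\in\mathbb R^V$ we write $p(B)=\sum_{i\in B}p_i$. The weight of the edges between two disjoint sets is $w(A,B)$, and $c(B)=w(B,V\setminus B)$. The function $c$ is submodular and subadditive. We set $\nu_i=1+\deg(i)$, with the unweighted degree, and $M=\nu(V)=n+2m$.

For a labeling $x$ of the nodes, let
$$\Gamma(x)=\sum_{\{i,j\}\in E:\ x_i\ne x_j}w_{ij},\qquad \beta_i=\frac12\sum_{j:\ x_j\neq x_i}w_{ij},$$
so that $\beta(V)=\Gamma(x)$. The vector $\beta$ always refers to the current iterate $x$.

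An algorithm *uses $N$ cuts* if it solves minimum $s$–$t$ cut problems, each of size $O(M)$, whose sizes sum to $O(NM)$.

### 1.2. General problem considered.

**1.2.1. Problem formulation.** The generalized minimal partition problem of [16] is to minimize
$$Q(x)=f(x)+\lambda\Gamma(x),\qquad f(x)=\sum_{i\in V}f_i(x_i),\qquad f_i\ge0 .$$
We consider two settings.

In the *unimodal setting*, the labels form an ordered set $L=\{1,\dots,K\}$ with $K\geq2$, and
$$f_i(l)\le\max\{f_i(l'),f_i(l'')\}\quad\text{whenever } l'<l<l''. \tag{1}$$
Each $f_i$ is given by an evaluation oracle and a minimizer $y_i$. This covers every convex loss restricted to a finite subset of $\mathbb R$, as well as robust losses such as the truncated quadratic.

In the *least squares setting*, labels are arbitrary points of $\mathbb R^d$, and $f_i(h)=\mu_i|h-y_i|^2$ with $\mu_i>0$ and $y_i\in[0,1]^d$.

**1.2.2. Main results.** Let $\varepsilon,\delta\in(0,\frac12]$.

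**Theorem 1.** *In the unimodal setting, a deterministic algorithm using $O(\log K\,(\varepsilon^{-2}+\log\log K))$ cuts returns $x$ such that*
$$Q(x)\le(1+\varepsilon)\big(f(z)+2\lambda\Gamma(z)\big)\quad\text{for all } z\in L^V .$$

**Theorem 2.** *In the least squares setting, a deterministic algorithm using $O_d(\varepsilon^{-2d-1}\log^4(1/\delta))$ cuts returns $x$ such that*
$$Q(x)\le f(z)+(2+\varepsilon)\lambda\Gamma(z)+\delta\,\mu(V)\quad\text{for all } z\in(\mathbb R^d)^V .$$

**Theorem 3.** *Under the Unique Games Conjecture, it is NP-hard to approximate $\min_{x\in\mathbb R^V}\sum_i(x_i-y_i)^2+\Gamma(x)$ on weighted graphs within a factor $2-\varepsilon$.*

A proof of that conjecture [14] was released as a preprint in 2026 [21]. With it, Theorem 3 is an unconditional NP-hardness result.

The bounds on the number of cuts do not depend on the graph, its weights or $\lambda$. The remaining work is proportional to the total size of the cut problems, up to a factor $\log(1/\delta)$ in Theorem 2. Suppose that $\varepsilon$ and $d$ are fixed, that the data are $O(\log n)$-bit fixed-point numbers, and that $K$ and $1/\delta$ are polynomial in $n$. With the maximum flow algorithm of [4], both methods then run in deterministic time $(n+m)^{1+o(1)}$.

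The coefficient 1 in front of $f(z)$ in Theorem 2 matters for denoising. With noise of variance $\sigma^2$, the true signal has a fidelity of order $n\sigma^2$, which can be much larger than its boundary term.

### 1.3. Related work.

Boykov, Veksler and Zabih [3] introduced α-expansion, whose local minima satisfy $Q(x)\le f(z)+2\lambda\Gamma(z)$. Kleinberg and Tardos [15] obtain the factor 2 from a linear program with at least $nK$ variables. Fan and Guan [8] derive statistical risk bounds for α-expansion on a grid of step $\sigma/\sqrt n$, so that each pass takes polynomially many cuts. To our knowledge, no constant ratio was previously available in almost-linear time on general graphs, even for scalar least squares.

A logarithmic number of cuts is known to suffice for the total variation [5, 13], for tree metrics [9], and for computing the partial optimality labels of Kovtun in Potts models [12]. LogCut [17] applies bitwise moves to general energies, as a heuristic. For multiway cut, a special case of our problem, the isolating cut lemma [18] implements the 2-approximation of [7] with logarithmically many cuts. That argument rests on the disjointness of minimal isolating cuts, which has no counterpart for expansion moves.

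The closest technique to ours is Quanrud's shrink-wrapping for directed connectivity [23]. It combines a recursion on groups of terminals with a penalty on volume. Volume penalties also localize flows in [22]. We borrow this combination. The new ingredients are the size bounds of Propositions 2 and 7, which come from the structure of the fidelity, and their use in a descent method. The lattice properties of cuts that we need are classical [11, 24]. Section 3 also uses moves similar to Veksler's jump moves [25], and a near/far decomposition in the style of Barnes and Hut [2].

Manokaran, Naor, Raghavendra and Schwartz [19] convert integrality gaps into Unique Games-hardness. Their result makes the factor 2 optimal for *arbitrary* tables $f_i$, but the standard gap instances are not unimodal. We construct one with quadratic $f_i$, using a Ramsey argument similar to that of [1]. Our reduction follows [19], with the junta argument of [6].

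In all proofs we absorb $\lambda$ into the weights and take $\lambda=1$.

## 2. A working set algorithm for unimodal fidelities.

### 2.1. Sets of maximal gain.

For $p\in\mathbb R^V$, the *gain* of a set $B$ is $\phi_p(B)=p(B)-c(B)$. Let
$$\Phi_U(p)=\max_{B\subset U}\phi_p(B)\ge0,$$
and let $\mathrm{cut}(U,p)$ be any maximizer. It is found by one minimum cut of size $O(\nu(U))$, in which $V\setminus U$ is merged with the sink. The value $\Phi_U(p)$ is nondecreasing in $U$ and in $p$. Below, $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

**Proposition 1.**

*(a) If $T=\mathrm{cut}(U,q)$, $X\subset U$ and $p\le q$ on $X$, then $\phi_p(X\cap T)\ge\phi_p(X)$.*

*(b) If $B=\mathrm{cut}(U,p)$, then $\Phi_{U\setminus B}(p)=0$.*

*(c) $\Phi_U(p)+\Phi_U(q)\le\Phi_U(p\vee q)+\Phi_U(p\wedge q)$.*

*Proof.* (a) Optimality of $T$ and submodularity give
$$p(X\setminus T)\le q(X\setminus T)\le c(X\cup T)-c(T)\le c(X)-c(X\cap T).$$
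(b) For $X\subset U\setminus B$ we have $p(X)\le c(B\cup X)-c(B)\le c(X)$.

(c) For all $A,B\subset U$ we have $p(A)+q(B)\le(p\vee q)(A\cup B)+(p\wedge q)(A\cap B)$. Combine this with the submodularity of $c$. ∎

A *move* $(B,l)$ assigns the label $l$ to the nodes of $B$. Consider moves $(B_t,l_t)$ on disjoint sets. Put $W=\bigcup_tB_t$ and $C=\sum_tc(B_t)$, and let $x'$ be the result of applying them to $x$. An edge cut by $x'$ either leaves some $B_t$, or lies outside $W$ and is cut by $x$. Hence
$$\Gamma(x')\le\Gamma(x)-\beta(W)+C. \tag{2}$$
Let $z$ be any labeling, with level sets $X_l=\{i:z_i=l\}$. Counting edges and using $c(W)\le C$ gives
$$\sum_lc(X_l\setminus W)\le2\Gamma(z)+C,\qquad \sum_l\big(c(X_l\setminus W)+c(X_l\cap W)\big)\le2\Gamma(z)+2C. \tag{3}$$

### 2.2. Sweeping all the labels.

Let $H=\lceil\log_2(K+1)\rceil$. For an interval $I\subset L$, set $f^I_i=\min_{l\in I}f_i(l)$, and write $f^l$ for $f^{\{l\}}$. The minimum is attained at the point of $I$ closest to $y_i$, so it costs one evaluation.

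Fix a vector $\alpha\ge0$ and a number $\gamma>0$. A *sweep* starts with $W=\varnothing$ and calls sweep$(L,0,V)$. The set $W$ is shared by all calls.

> **Subroutine 1.** sweep$(I,j,U)$
>
> 1. If $I=\varnothing$ or $U\setminus W=\varnothing$, return.
> 2. $T\leftarrow\mathrm{cut}\big(U\setminus W,\ \alpha-f^I-(j+1)\gamma\nu\big)$.
> 3. Let $l$ be a median of $I$, and $B\leftarrow\mathrm{cut}\big(T,\ \alpha-f^l-(j+1)\gamma\nu\big)$.
> 4. Record the move $(B,l)$ and add $B$ to $W$.
> 5. Call sweep$(I_-,j+1,T)$ and then sweep$(I_+,j+1,T)$, where $I_-$ and $I_+$ are the parts of $I$ strictly below and strictly above $l$.

The recorded sets are disjoint, and every call with $I\neq\varnothing$ has $j+1\le H$.

**Proposition 2.** *At the end of a sweep:*

*(i) for every $l\in L$ and $X\subset V\setminus W$,*
$$\alpha(X)\le f^l(X)+c(X)+H\gamma\,\nu(X);$$

*(ii) the working sets of step 2 satisfy $\sum\nu(T)\le\alpha(V)/\gamma$, where the sum is over all calls.*

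*Proof.* (i) Let $p=\alpha-f^l-H\gamma\nu$, and follow the calls whose interval contains $l$. In each of them, $p$ is at most the vector used in step 2. By Proposition 1(a), replacing $X$ by $X\cap T$ does not decrease $\phi_p(X)$. Either the set becomes empty, or we reach the call whose median is $l$. There the set lies in $T\setminus B$, so its gain is at most zero by Proposition 1(b).

(ii) Define the potential of a call as
$$\psi=\Phi_{U\setminus W}(\alpha-f^I-j\gamma\nu),$$
with $W$ taken at the start of the call. Set $\psi=0$ if the call returns in step 1. For any other call, let $a=\alpha-(j+1)\gamma\nu$, and let $\psi'$ be the maximum attained in step 2. Evaluating the definition of $\psi$ at $T$ gives
$$\psi\ge\psi'+\gamma\nu(T).$$

Let $\psi_-$ and $\psi_+$ be the potentials of the two children. Suppose first that both of their intervals are nonempty. Then $f^{I_-}\wedge f^{I_+}\ge f^I$, and unimodality (1) gives
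$$f^{I_-}\vee f^{I_+}\ge f^l .$$
Both children operate inside $T\setminus B$. By Proposition 1(c) and (b),
$$\begin{aligned}\psi_-+\psi_+&\le\Phi_{T\setminus B}(a-f^{I_-})+\Phi_{T\setminus B}(a-f^{I_+})\\&\le\Phi_{T\setminus B}(a-f^I)+\Phi_{T\setminus B}(a-f^l)\le\psi'+0 .\end{aligned}$$
If one interval is empty, the same bound follows from monotonicity.

Therefore $\gamma\nu(T)\le\psi-\psi_--\psi_+$. The sum over all calls telescopes to the potential of the root, which is at most $\alpha(V)$. ∎

Each working set is the domain of at most three cut problems, and the root needs one more on $V$. A sweep therefore uses $O(1+\alpha(V)/(\gamma M))$ cuts.

### 2.3. Decrease of the objective.

Let $Q_2^\star=\min_z\big(f(z)+2\Gamma(z)\big)$. Given $x$ with $Q(x)>0$ and $\theta\in(0,\frac18]$, set
$$e_i=f_i(x_i)+\beta_i,\qquad\alpha=(1-\theta)e,\qquad\gamma=\frac{\theta\,Q(x)}{HM}. \tag{4}$$
Since $e(V)=Q(x)$, the sweep uses $O(H/\theta)$ cuts.

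**Proposition 3.** *Let $x'$ result from applying the recorded moves to $x$. Then $Q(x')\le Q(x)$. If $Q_2^\star\le(1-3\theta)Q(x)$, then $Q(x')\le(1-\theta^2/2)\,Q(x)$.*

*Proof.* Every recorded set has nonnegative gain, so
$$\sum_{i\in W}f_i(x_i')+C\le(1-\theta)\,e(W).$$
In particular $C\le e(W)$. Together with (2), this inequality gives $Q(x')\le Q(x)-\theta\,e(W)$.

Let $z$ attain $Q_2^\star$. Summing Proposition 2(i) over the sets $X_l\setminus W$ and using (3) gives
$$(1-\theta)\big(Q(x)-e(W)\big)\le Q_2^\star+C+\theta\,Q(x).$$
Thus $2e(W)\ge(1-2\theta)Q(x)-Q_2^\star$, which is at least $\theta Q(x)$ under the hypothesis. ∎

### 2.4. Initialization.

We start by recursive splitting. Initially every node holds the interval $L$. In each round, every interval $I$ with at least two labels is halved, and the nodes holding it are divided between the two halves by a minimum cut. Sending $i$ to the half $J$ costs $f_i^J-f_i^I$, and separating two neighbors that hold $I$ costs the weight of their edge. The groups are disjoint, so a round uses one cut. After at most $H$ rounds, each node holds a single label $x^0_i$.

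**Proposition 4.** $Q(x^0)\le H\min_zQ(z)\le HQ_2^\star$.

*Proof.* The value $Q(x^0)$ is $f^L(V)$ plus the sum of the costs of the rounds. It suffices to show that each round costs at most $Q(z)-f^L(V)$, for any $z$.

Consider sending each node $i$ to the half $J$ nearest to $z_i$. This separates only edges cut by $z$. If $f_i^J>f_i^I$, then $y_i$ lies outside $J$, on the side of the other half. The point of $J$ closest to $y_i$ is then between $z_i$ and $y_i$, so $f_i^J\le f_i(z_i)$. In all cases, node $i$ pays at most $f_i(z_i)-f_i^L$. ∎

### 2.5. Complexity analysis.

> **Algorithm 2.**
>
> 1. Compute $x^0$ and set $\theta=1/8$. Perform $\lceil128\ln H\rceil$ sweeps with the parameters (4), updating $x$ after each.
> 2. While $\theta>\varepsilon/6$, halve $\theta$ and perform $20/\theta$ such sweeps.
>
> Stop early if $Q(x)=0$.

*Proof of Theorem 1.* Suppose that a stage with parameter $\theta$ starts from $Q(x)\le\rho\,Q_2^\star$. By Proposition 3, after $\lceil2\theta^{-2}\ln\rho\rceil$ sweeps we have $Q(x)\le Q_2^\star/(1-3\theta)$.

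In the first stage we can take $\rho=H$. In each later stage we can take $\rho=1/(1-6\theta)$, and $\ln\rho\le10\theta$ because $\theta\le1/16$. The prescribed numbers of sweeps are therefore sufficient, and the output satisfies
$$Q(x)\le \frac{Q_2^\star}{1-\varepsilon/2}\le(1+\varepsilon)\,Q_2^\star .$$
The first stage uses $O(H\log H)$ cuts. Each later stage uses $O(H/\theta^2)$, for a total of $O(H/\varepsilon^2)$. ∎

## 3. A greedy algorithm for least squares.

Vector labels have no order to exploit. Moreover, the penalty in (4) is proportional to the whole objective, so it causes a relative error on the fidelity. We address both difficulties with two kinds of steps, as in ℓ₀-cut pursuit. A forward step splits regions. A backward step removes boundaries, using a sweep whose size is controlled by $\Gamma(x)$ alone.

In this section, $H=O_d(\log(1/\delta))$ is an integer such that $8d\le\delta(2^H-1)^2$. Multiply the data by $2^H-1$ and the edge weights by $(2^H-1)^2$. Set
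$$L=\{0,\dots,2^H-1\}^d,\qquad\delta_0=d\,\mu(V),\qquad\|v\|^2=\sum_i\mu_i|v_i|^2 .$$
Given any $z$, replace its value on each level set by the weighted mean of $y$, and round this mean to $L$. This increases $f$ by at most $\delta_0$ and does not increase $\Gamma$. It thus suffices to prove Theorem 2 for $z\in L^V$, with additive error $7\delta_0$.

Fix $\theta\in(0,\frac18]$ and a current iterate $x\in L^V$.

### 3.1. Forward step.

Let $k=\lceil\sqrt{d/\theta}\,\rceil$, and define the set of offsets
$$\mathcal O=\{2^ja:\ a\in\mathbb Z^d,\ |a|_\infty\le k,\ 0\le j\le H\}.$$
Every $u\in\mathbb R^d$ with $|u|_\infty\le2^H$ has an approximation $v\in\mathcal O$ such that
$$|u-v|^2\le\theta|u|^2+d. \tag{5}$$
Indeed, take the least $j\ge0$ with $|u|_\infty\le2^jk$ and round $u$ to $2^j\mathbb Z^d$. The squared error is at most $d\,4^{j-1}$, and $2^{j-1}<|u|/k$ if $j\ge1$.

Let $c_0$ be the cut function of the graph from which the edges cut by $x$ have been removed. For each $v\in\mathcal O$, one cut maximizes
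$$J_v(B)=\sum_{i\in B}\big(f_i(x_i)-f_i(x_i+v)\big)-c_0(B).$$
The corresponding *forward candidate* adds $v$ to $x$ on the maximizer and clips each coordinate to $[0,2^H-1]$. Clipping increases neither $f$ nor $\Gamma$, so this candidate decreases $Q$ by at least $\max J_v\ge0$. Put
$$\tau=\delta_0+\sum_{v\in\mathcal O}\max_BJ_v(B).$$

Let $\mathcal X$ be a family of disjoint sets. Its *pieces* are the nonempty intersections of its members with the level sets of $x$. Let $u^{\mathcal X}$ equal the $\mu$-weighted mean of $y-x$ on each piece, and zero elsewhere. If a vector $v$ is constant on each piece and zero elsewhere, then
$$f(x+v)-f(x)=\|v-u^{\mathcal X}\|^2-\|u^{\mathcal X}\|^2. \tag{6}$$

**Proposition 5.** $\|u^{\mathcal X}\|^2\le(1+2\theta)\big(\sum_{X\in\mathcal X}c(X)+\tau\big)$.

*Proof.* For each piece $P$ with mean residual $u_P$, choose $v_P\in\mathcal O$ as in (5). Adding $v_P$ on $P$ decreases the fidelity by
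$$\mu(P)\big(|u_P|^2-|u_P-v_P|^2\big)\ge\mu(P)\big((1-\theta)|u_P|^2-d\big).$$
Let $B_v$ be the union of the pieces with $v_P=v$. Then $\sum_vc_0(B_v)\le\sum_Pc_0(P)\le\sum_Xc(X)$. Hence
$$\tau-\delta_0\ge\sum_vJ_v(B_v)\ge(1-\theta)\|u^{\mathcal X}\|^2-\delta_0-\sum_Xc(X).$$
Finally, $(1-\theta)^{-1}\le1+2\theta$. ∎

### 3.2. Backward step.

**3.2.1. Proxies for distant labels.** Divide $L$ recursively into $2^d$ equal cubes, called cells. The root $L$ has depth 0, and the single labels have depth $H$. Fix a label $r_I$ in each cell $I$. Let $\eta=\theta/50$, and define the set of nodes *near* $I$ as
$$N_I=\{i:\ \eta\,\mathrm{dist}(x_i,I)<\mathrm{diam}(I)\}.$$
This set is a union of level sets of $x$. It shrinks when $I$ does, and it is empty at depth $H$. Each node is near at most $D=O_d(\theta^{-d})$ cells of each depth.

The *proxy* of the label $l$ at the node $i$ is $\pi_i(l)=r_J$, where $J$ is the largest cell containing $l$ such that $i\notin N_J$. It depends on $i$ only through $x_i$, and
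$$|\pi_i(l)-l|\le\eta\,|l-x_i|. \tag{7}$$
If $i\notin N_I$, all labels of $I$ have the same proxy at $i$.

**Proposition 6.** *Let $z$ be obtained from $x$ by moves on a family $\mathcal X$ of disjoint sets. Let $\tilde z_i=\pi_i(z_i)$ on these sets and $\tilde z_i=x_i$ elsewhere. Then*
$$|f(z)-f(\tilde z)|\le\frac\theta{10}\Big(\min\{f(z),f(\tilde z)\}-f(x)+4\sum_{X\in\mathcal X}c(X)+4\tau\Big).$$

*Proof.* Write $u=u^{\mathcal X}$. Let $b$ be the smaller of $\|z-x-u\|$ and $\|\tilde z-x-u\|$, and let $b+t$ be the larger. By (7),
$$t\le\eta\|z-x\|\le\eta(b+t+\|u\|).$$
So $t\le\eta'(b+\|u\|)$ with $\eta'=\eta/(1-\eta)$. By (6),
$$|f(z)-f(\tilde z)|=t(2b+t)\le\eta'(2+\eta')(b+\|u\|)^2\le5\eta\,(b^2+\|u\|^2).$$
Again by (6), $b^2+\|u\|^2=\min\{f(z),f(\tilde z)\}-f(x)+2\|u\|^2$. Apply Proposition 5. ∎

**3.2.2. The sweep.** Define
$$g_i^l=\frac{(1-\theta)\beta_i+f_i(x_i)-f_i(\pi_i(l))}{1+\theta},\qquad\gamma=\frac{\theta\,\Gamma(x)+\delta_0}{2HM}.$$
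For $i\notin N_I$, let $g_i^I$ be the common value of $g_i^l$ over $l\in I$, and let $b_i^I=w(\{i\},N_I)$. Start with $W=\varnothing$ and call cell_sweep$(L,V)$.

> **Subroutine 3.** cell_sweep$(I,U)$, for a cell $I$ of depth $j$
>
> 1. $U\leftarrow U\setminus W$. If $U=\varnothing$, return.
> 2. $B\leftarrow\mathrm{cut}(U\setminus N_I,\ g^I-j\gamma\nu)$. Record $(B,r_I)$, add $B$ to $W$, and remove $B$ from $U$.
> 3. If $j=H$, return.
> 4. $T\leftarrow\mathrm{cut}\big(U\setminus N_I,\ g^I+2b^I-(j+1)\gamma\nu\big)$.
> 5. For each child $J$ of $I$, call cell_sweep$\big(J,\ T\cup(U\cap N_I)\big)$.

The *backward candidate* $x'$ results from applying all recorded moves to $x$.

**Proposition 7.** *This sweep uses $O_d(H^2\theta^{-d-1})$ cuts. At its end, $g^l(X)\le c(X)+H\gamma\,\nu(X)$ for all $l\in L$ and $X\subset V\setminus W$.*

*Proof.* Let $p=g^l-H\gamma\nu$, and follow the cells containing $l$. Consider such a call at depth $j<H$, with $X\subset U$. For $Y\subset X\setminus N_I$,
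$$\phi_p\big((X\cap N_I)\cup Y\big)=\phi_p(X\cap N_I)+\phi_{p'}(Y),\qquad p_i'=p_i+2w(\{i\},X\cap N_I).$$
On $X\setminus N_I$, the vector $p'$ is at most the vector of step 4. By Proposition 1(a), intersecting $X$ with the set passed to the children does not decrease $\phi_p(X)$. Either the set becomes empty or we reach the cell $\{l\}$. There $N_I=\varnothing$, and Proposition 1(b) gives $\phi_p(X)\le0$.

We turn to the size bound. The set $T$ has nonnegative gain in step 4. By Proposition 1(b), it has nonpositive gain for the vector of step 2. Subtracting gives
$$\gamma\,\nu(T)\le2b^I(T)\le2c(N_I)\le4\beta(N_I),$$
where the last inequality holds because every edge leaving $N_I$ is cut by $x$. Summed over all cells, the sets formed in step 5 have volume at most
$$HD\big(M+4\Gamma(x)/\gamma\big)=O(H^2DM/\theta).$$
Each of these sets is the domain of at most $2^{d+1}$ cut problems. ∎

### 3.3. Decrease of the objective.

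Let $\Delta\ge0$ be the largest decrease of $Q$ among the forward candidates and the backward candidate. Set $P=6/\theta+6|\mathcal O|$.

**Proposition 8.** *For all $z\in L^V$,*
$$f(x)+(1-3\theta)\Gamma(x)\le f(z)+(2+5\theta)\Gamma(z)+P\Delta+6\delta_0 .$$

*Proof.* Let $W$ and $C$ be associated with the recorded moves, and put $s=\beta(W)+C$.

We first bound $s$. Let $\tilde x'$ be the proxy version of $x'$, as in Proposition 6. The recorded sets have nonnegative gains, so
$$f(\tilde x')-f(x)\le(1-\theta)\beta(W)-(1+\theta)C\le s .$$
With (2), this gives $f(\tilde x')+\Gamma(x')\le Q(x)-\theta s$. Proposition 6 gives $f(x')\le f(\tilde x')+\frac\theta2(s+\tau)$. Hence $\Delta\ge\frac\theta2(s-\tau)$. Taking the forward candidates into account as well, we obtain
$$s\le2\Delta/\theta+\tau,\qquad\tau\le|\mathcal O|\Delta+\delta_0. \tag{8}$$

Now consider $z$. We may assume $f(z)\le Q(x)$, since the claim is otherwise immediate. Let $\tilde z_i=\pi_i(z_i)$ for all $i$. Sum Proposition 7 over the sets $X_l\setminus W$ and multiply by $1+\theta$:
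$$(1-\theta)\beta(V\setminus W)+\sum_{i\notin W}\big(f_i(x_i)-f_i(\tilde z_i)\big)\le(1+\theta)\sum_lc(X_l\setminus W)+\theta\,\Gamma(x)+\tau .$$
On $W$, apply (6) and Proposition 5 to the family $(X_l\cap W)_l$:
$$\sum_{i\in W}\big(f_i(x_i)-f_i(\tilde z_i)\big)\le(1+2\theta)\Big(\sum_lc(X_l\cap W)+\tau\Big).$$
Adding the two inequalities and using (3) yields
$$f(x)+(1-2\theta)\Gamma(x)\le f(\tilde z)+(2+4\theta)\Gamma(z)+3s+(2+2\theta)\tau .$$
Since $f(z)-f(x)\le\Gamma(x)$, Proposition 6 gives $f(\tilde z)\le f(z)+\theta\big(\Gamma(x)+\Gamma(z)+\tau\big)$. The terms in $s$ and $\tau$ then sum to at most $3s+3\tau$, which is at most $P\Delta+6\delta_0$ by (8). ∎

### 3.4. Complexity analysis.

> **Algorithm 4.**
>
> 1. Set $\theta=1/\lceil20/\varepsilon\rceil$, divide all edge weights by $1-6\theta$, and start from $x=0$.
> 2. Repeat $\lceil3PH\rceil$ times: replace $x$ by the best of the forward and backward candidates.
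> 3. Return the iterate with the smallest value of $f+(1-6\theta)\Gamma$, which is the original objective.

*Proof of Theorem 2.* We work with the modified weights. Fix $z\in L^V$, and let
$$Z=f(z)+(2+5\theta)\Gamma(z)+6\delta_0 .$$
The left side of Proposition 8 is the average of $Q(x)$ and $f(x)+(1-6\theta)\Gamma(x)$. As long as the latter is at least $Z$, we therefore have $P\Delta\ge\frac12(Q(x)-Z)$. Each such iteration multiplies $Q(x)-Z$ by at most $1-1/(2P)$.

Initially $Q(x)\le4^H\delta_0$. Hence some iterate satisfies $f(x)+(1-6\theta)\Gamma(x)\le Z+\delta_0$. In the original weights, the coefficient of $\Gamma(z)$ is $(2+5\theta)/(1-6\theta)\le2+\varepsilon$, and the additive error is $7\delta_0$, as required.

Since $|\mathcal O|=O_d(H\theta^{-d/2})$, there are $O_d(H^2\theta^{-d})$ iterations. Each uses $O_d(H^2\theta^{-d-1})$ cuts. ∎

## 4. Optimality of the factor 2.

The structure of the fidelity reduces the number of cuts exponentially. It is natural to hope that it also allows a better ratio. The following instance is the obstruction.

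**Proposition 9.** *Let $\Sigma$ be a set of size $r\ge8$. There is a scalar least squares instance on a multigraph, with rational data and edge weights and integer node weights, together with maps $\ell_v:\Sigma\to\mathbb R$ for its nodes $v$, such that:*

*(a) every real labeling has objective at least $r-1$;*

*(b) $\sum_v\max_{a\in\Sigma}f_v(\ell_v(a))\le\frac12$;*

*(c) the total edge weight is $r(r+1)/2$, and each edge $vv'$ carries a permutation $\sigma$ of $\Sigma$ such that $\ell_v(a)=\ell_{v'}(\sigma a)$ for all but at most one $a$.*

*Proof.* See Appendix A. ∎

If every node $v$ takes the uniform distribution on the values $\ell_v(a)$, the relaxation of [15] pays at most $r/2+1$. Its integrality gap thus tends to 2 for scalar least squares. Appendix B converts this instance into a proof of Theorem 3.

## 5. Conclusion.

On general weighted graphs, the approximation threshold of the least squares minimal partition problem is 2, given the hardness of Unique Games. This threshold can be approached in almost-linear time, both for least squares in fixed dimension and for arbitrary unimodal scalar fidelities.

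These guarantees concern the algorithms above, and not the original ℓ₀-cut pursuit iteration. We have not evaluated them numerically, and the constants of Section 3 are large. It remains open whether the exponential dependence on $d$ can be removed. Our hard instances also use data at very many scales, so better ratios may be possible for data of small dynamic range.

## Appendix A. Proof of Proposition 9.

Auxiliary symbols in the appendices are independent of those in Sections 2 and 3. We write $[N]=\{1,\dots,N\}$.

### A.1. A Ramsey argument.

Let $h$ map the $r$-subsets of $[N]$ to $[N]$. Call an $(r+1)$-set $T$ *consistent* for $h$ if $h$ takes a single value on the $r$-subsets $S$ of $T$, and $\min S\le h(S)\le\max S$ for each of them.

**Proposition 10.** *There are an integer $N$ and a rational distribution $\mathcal D$ on the $(r+1)$-subsets of $[N]$ such that, for every $h$, a set drawn from $\mathcal D$ is consistent with probability at most $1/(2r)$.*

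*Proof.* By the minimax theorem for finite games, it suffices to find, for each random $h$, one set $T$ that is consistent with probability at most $1/(2r)$.

Color each set $T=\{t_0<\dots<t_r\}$ with the vector
$$\Big(\big\lfloor2r^2\Pr[h(T\setminus\{t_a\})<t_a]\big\rfloor\Big)_{0\le a\le r}.$$
The number of colors is bounded in terms of $r$. For $N$ large enough in terms of $r$, Ramsey's theorem gives integers
$$t_0<s_1<t_1<\dots<s_r<t_r$$
all of whose $(r+1)$-subsets have the same color. Take $T=\{t_0,\dots,t_r\}$ and $S_a=T\setminus\{t_a\}$.

For $1\le a\le r-1$, either of $s_a$ and $s_{a+1}$ occupies position $a$ when inserted into $S_a$. Equality of the two colors gives
$$\Pr[s_a\le h(S_a)<s_{a+1}]\le1/(2r^2).$$
If $T$ is consistent, its common value lies in $[t_1,t_{r-1}]\subset[s_1,s_r)$. One of these $r-1$ events then occurs, and a union bound finishes the proof. ∎

### A.2. The instance.

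Let $b=2r(r+1)$, and let $1/\eta$ be a large integer. For a word $u\in[b]^s$, define
$$y(u)=\sum_{t=1}^su_t\eta^t,\qquad J(u)=\big[y(u)-\eta^s/3,\ y(u)+\eta^s/3\big].$$
Write $u|_t$ for the prefix of length $t$. For small $\eta$, the intervals of the $b$ one-letter extensions of $u$ are disjoint and contained in $J(u)$.

The nodes are the pairs $v=(S,u)$, where $S$ is an $r$-subset of $[N]$ and $u\in[b]^{\max S}$. With $s=\min S$, the fidelity of $v$ is
$$f_v(h)=\eta^{-2s-1}\big(h-y(u|_s)\big)^2 .$$
For each $T$ in the support of $\mathcal D$ and each $\omega\in[b]^N$, put a clique on the $r+1$ nodes $(S,\omega|_{\max S})$ with $S\subset T$. Each of its edges has weight $\mathcal D(T)\,b^{-N}$.

Let $\ell_v$ enumerate the $r$ values $y(u|_t)$, $t\in S$. Two nodes of a clique share $r-1$ of these values, which proves (c). Each value is within $2b\eta^{s+1}$ of $y(u|_s)$, so its fidelity is at most $4b^2\eta$. The number of nodes does not depend on $\eta$, so (b) holds for small $\eta$.

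To prove (a), let $x$ be a labeling. We may assume that $f_v(x_v)\le r$ for all $v$. If $\eta\le1/(9r)$, this forces $x_{(S,u)}\in J(u|_{\min S})$. For each $\omega$, define
$$h_\omega(S)=\max\{t\le N:\ x_{(S,\,\omega|_{\max S})}\in J(\omega|_t)\}\ \ge\ \min S .$$
The label in this formula does not depend on the letter of $\omega$ at position $\max S+1$. For uniform $\omega$, we thus have $h_\omega(S)>\max S$ with probability at most $1/b$.

If $x$ is constant on the clique $(T,\omega)$, then $h_\omega$ is constant on the $r$-subsets of $T$. In that case, either $T$ is consistent for $h_\omega$, or $h_\omega(S)>\max S$ for one of these subsets. A random clique is therefore constant with probability at most
$$\frac1{2r}+\frac{r+1}b=\frac1r .$$
Every other clique has at least $r$ cut edges. Hence $\Gamma(x)\ge r-1$. ∎

## Appendix B. Proof of Theorem 3.

We use two external statements.

*Unique Games* [14, 21]. For every $\zeta>0$ there is an $R$ for which the following problem is NP-hard. The input is a list of constraints $j(p')=\pi(j(p))$ on variables with values in $[R]$, each constraint having its own permutation $\pi$. One must distinguish instances where a fraction $1-\zeta$ of the constraints can be satisfied from those where at most a fraction $\zeta$ can.

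*Friedgut's theorem* [10]. For a function $F$ on a Boolean cube, let $\mathrm{Inf}(F)$ be the sum, over all bits, of the probability that flipping this bit of a uniform input changes $F$. If $F$ is Boolean and $\mathrm{Inf}(F)\le I$, then for every $\rho>0$ it agrees, outside a fraction $\rho$ of the cube, with a function of $2^{O(I/\rho)}$ bits.

### B.1. Construction.

Take the instance of Proposition 9 with $\Sigma=\{0,1\}^k$ and $r=2^k$, and let $n_0$ be its number of nodes. Set
$$\kappa=\frac1{kn_0},\qquad\rho=\frac1{40r},\qquad\Lambda=\frac{4r^2}\rho .$$
Given a unique game, create a node $(p,v,\xi)$ for each variable $p$ occurring in it, each node $v$ of that instance, and each $\xi\in\Sigma^R$. A labeling is then a family of functions $F_{p,v}:\Sigma^R\to\mathbb R$.

Let $\sigma$ act on $\xi$ coordinatewise, and define $\xi^\pi$ by $\xi^\pi_{\pi(j)}=\xi_j$. For uniform $\xi$, put
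$$A_p=\sum_v\mathbb E\,f_v(F_{p,v}(\xi))+\sum_{vv'}w_{vv'}\Pr[F_{p,v}(\xi)\ne F_{p,v'}(\sigma\xi)],$$
$$I_p=\sum_v\mathrm{Inf}(F_{p,v}),\qquad D_{p,p',\pi}=\sum_v\Pr[F_{p,v}(\xi)\ne F_{p',v}(\xi^\pi)].$$
The objective is the average, over the constraints $(p,p',\pi)$, of
$$\tfrac12(A_p+A_{p'})+\tfrac\kappa2(I_p+I_{p'})+\Lambda D_{p,p',\pi}.$$

This is a scalar least squares instance of polynomial size. After a common rescaling, its node weights are polynomially bounded integers. Replace each node by that many copies with the same datum, tied by edges too heavy to be cut within the budgets below. This gives an instance with unit node weights.

### B.2. Completeness.

Suppose that $j(\cdot)$ satisfies a fraction $1-\zeta$ of the constraints, with $\zeta\le1/(\Lambda n_0)$. Take $F_{p,v}(\xi)=\ell_v(\xi_{j(p)})$.

Proposition 9(b) and (c) give $A_p\le r/2+1$, and $I_p\le kn_0$. The term $D_{p,p',\pi}$ vanishes on satisfied constraints and is at most $n_0$ on the others. The objective is therefore at most $r/2+3$.

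### B.3. Soundness.

Suppose that the objective is at most $r-4$. Call $p$ *flat* if each $F_{p,v}$ takes some value with probability at least $1-1/r$. Applying Proposition 9(a) to these values shows that a flat $p$ has
$$A_p\ge(1-2/r)(r-1)\ge r-3 .$$
So at least a fraction $1/r$ of the constraints involve a variable that is not flat.

By Markov's inequality, each of the events $I_p+I_{p'}>8r^2/\kappa$ and $D_{p,p',\pi}>\rho$ has probability at most $1/(4r)$. Call a constraint *good* if it avoids both events and involves a variable that is not flat. At least a fraction $1/(2r)$ of the constraints are good.

Let $\chi$ assign independent uniform bits to the finitely many values used by the labeling. For each $p$ with $I_p\le8r^2/\kappa$, apply Friedgut's theorem with error $\rho$ to every function $\chi\circ F_{p,v}$. Let $\mathcal J_p\subset[R]$ collect the coordinates on which these approximations depend. Its size is at most a constant $C_r$, independent of $R$ and $\zeta$.

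Fix a good constraint. By symmetry, assume that $p$ is not flat, as witnessed by $v$. For independent uniform $\xi$ and $\xi'$, let
$$t(\chi)=\Pr\big[\chi(F_{p,v}(\xi))\ne\chi(F_{p,v}(\xi'))\big]\in[0,\tfrac12].$$
The mean of $t(\chi)$ is at least $1/(2r)$. Hence $t(\chi)\ge1/(4r)$ with probability at least $1/(2r)$.

For such a $\chi$, we claim that $\pi(\mathcal J_p)$ meets $\mathcal J_{p'}$. Otherwise, the approximations of $\chi(F_{p,v}(\xi))$ and $\chi(F_{p',v}(\xi^\pi))$ are independent random variables, and they differ with probability at most $3\rho$. Two independent copies of the first then differ with probability at most $6\rho$. This gives $t(\chi)\le8\rho<1/(4r)$, a contradiction.

Choose each $j(p)$ independently and uniformly in $\mathcal J_p$, or arbitrarily if this set is empty or undefined. The expected fraction of satisfied constraints is at least $1/(4r^2C_r^2)$, which exceeds $\zeta$ when $\zeta$ is small enough.

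It is thus NP-hard to distinguish an optimum of at most $r/2+3$ from an optimum greater than $r-4$. The ratio of these bounds tends to 2 as $r$ grows. ∎
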